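# Conditional Density Estimation over All Rectangular Partitions in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional density on a cube of fixed dimension from $n$ observations. We build an estimator, computable in $O(n^{1+\varepsilon})$ operations, that competes with piecewise polynomials on every partition into rectangles, whether or not it comes from a decision tree. For independent data the oracle inequality has leading constant one. Its remainder is of order $D/n$ for a partition into $D$ dyadic rectangles and $(D/n)\log(e+n/D)$ for a partition into $D$ arbitrary rectangles. Both orders are minimax optimal, while trees can be worse by a power of $n$. The main tool is geometric: in every dimension, the cells of a dyadic partition can be connected by a linear number of halvings and doublings. The rates carry over to the transition density of a Markov chain.

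## 1. Introduction

This paper deals with the estimation of a function whose smoothness varies with both location and direction. A natural approach is to fit polynomials on a partition into rectangles adapted to that function. Following the dyadic CART algorithm of Donoho [Don97], Akakpo and Lacour [AL11] select such a partition from the data in order to estimate a conditional density. Their procedure is fast, and it pays only a constant per cell for not knowing the best partition.

Both properties rest on a tree structure. Theorem 3.2 of [AL11] is stated for all partitions into dyadic rectangles above a minimal side length, but its proof counts binary trees, and the algorithm searches among trees. In dimension two every dyadic partition comes from a tree. In dimension three this fails: writing $0$, $1$ and $*$ for the two halves of the unit interval and the whole of it, the partition $\{01*,\ {*}01,\ 1{*}0,\ 000,\ 111\}$ admits no first cut. Hershberger, Suri and Tóth [HST05] show that refining a rectangular partition into a tree can increase its size polynomially. The results of Sart [Sar14] for Markov chains and of Xu, Ghosh and Tan [XGT26] for optimal decision trees also use trees as their benchmark partitions.

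General partitions have been reached only at a price. In lattice regression, Chatterjee and Goswami [CG21] treat all rectangular partitions of the plane with a factor $\log n$, and point out that their approach does not seem to extend to higher dimension. The almost linear algorithms of Diakonikolas, Li and Schmidt [DLS18] and of Diakonikolas, Li and Voloshinov [DLV20] lose at least powers of $\log n$. The closest work is the online method of Chatterjee and Goswami [CG23], which aggregates local estimators attached to rectangles. In almost linear time, it pays at least $\log n$ per dyadic cell, and hence $\log^{d+1}n$ per arbitrary cell in dimension $d$. Attaching an estimator to every rectangle removes the factor $\log^d n$, but the time is then no longer almost linear.

We show that neither loss is needed. A single estimator, computable in time $O(n^{1+\varepsilon})$, pays a constant per cell on every dyadic partition, and $\log(e+n/D)$ per cell on every partition into $D$ arbitrary rectangles. Neither price can be lowered, whatever the computing time. As a by-product, we remove the restrictions on smoothness and anisotropy under which [AL11] obtain the Besov rates.

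The aggregation rule belongs to the family of "specialist" algorithms [FSSW97], used for spatial adaptation in [CG23], with the multiplicative update of [CMS07]. Such a rule pays $\log n$ per specialist. We let one specialist handle a whole group of cells, so that this cost is shared, much as in block thresholding [HKP98]. The difficulty is to find a list of only $n^{1+\varepsilon}$ groups from which every partition can be assembled. Theorem 3.2, which is the core of the paper, makes this possible.

Section 2 defines the estimator. Section 3 gives the results for independent data, and Section 4 treats dependent data. The computation is described in Section 5, and Section 6 contains the remaining proofs.

## 2. Framework and estimation procedure

### 2.1. Framework and notation

We observe $Z_1,\dots,Z_n$, $n\ge2$, from a stationary process $Z_i=(X_i,Y_i)$ with values in $\Omega=[0,1)^{d_1}\times[0,1)^{d_2}$, and we set $d=d_1+d_2$. The variable $X_i$ has density $f$, and $s(x,\cdot)$ is the density of $Y_i$ given $X_i=x$. We write $\mu$ for Lebesgue measure, $\|\cdot\|$ for the $\mathbb L_2(\mu)$-norm, and $\|t\|_f^2=\int t^2(x,y)f(x)\,dx\,dy$.

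**Assumption (B).** *We have $s\le A$ for a known $A\ge1$, and $0<\iota\le f\le F$ for unknown constants $\iota$ and $F$.*

A *rectangle* is a product of intervals $[u,v)$. It is *dyadic* if its sides have the form $[k2^{-j},(k+1)2^{-j})$, where $j$ may vary from side to side. A *packing* is a finite family $m$ of disjoint rectangles of $\Omega$, called its cells. We write $|m|$ for their number and $[m]$ for their union, so that $m$ is a partition when $[m]=\Omega$.

Fix a degree $r\ge0$. Let $S_m$ be the space of functions that are polynomials of coordinate degree at most $r$ on each cell and vanish outside $[m]$. Let $s_m$ be the $\|\cdot\|_f$-projection of $s$ on $S_m$, and set
$$b(m)=\|(s-s_m)\mathbb 1_{[m]}\|_f^2 .$$
For a single rectangle $K$ we write $s_K$ and $b(K)$.

We also fix $\varepsilon\in(0,1)$. Unless stated otherwise, $C$ denotes a constant depending only on $d,r,\varepsilon,A,\iota,F$, whose value may change at each occurrence.

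### 2.2. Estimator and risk on one rectangle

Let $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. On a rectangle $K$ we minimize the least-squares contrast of [BCL07], computed from the first $n_1$ observations. Let $\Phi$ be the column vector of tensor Legendre polynomials on $K$ of coordinate degree at most $r$, orthonormal in $\mathbb L_2(\mu)$ and extended by zero. Put
$$H(x)=\int\Phi\Phi^{\mathsf T}(x,y)\,dy,\qquad \hat H=\frac1{n_1}\sum_{i\le n_1}H(X_i),\qquad \hat\alpha=\hat H^{-1}\frac1{n_1}\sum_{i\le n_1}\Phi(Z_i),$$
with $\hat\alpha=0$ if $\hat H$ is singular. The estimator $\hat s_K$ is $\hat\alpha^{\mathsf T}\Phi$ truncated to $[0,A]$.

**Proposition 2.1.** *Assume (B), and assume that for all $k\ge1$ and all bounded $t$,*
$$\operatorname{Var}\Big(\sum_{i=1}^kt(Z_i)\Big)\le\vartheta k\,\mathbb E[t^2(Z_1)].\tag{2.1}$$
*Then every rectangle $K$ satisfies $\mathbb E\|(s-\hat s_K)\mathbb 1_K\|_f^2\le b(K)+C\vartheta/n$.*

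Independent data satisfy (2.1) with $\vartheta=1$.

### 2.3. Bricks and patches

Call two dyadic rectangles *adjacent* when one is a half of the other. This defines a graph of degree at most $3d$, whose distance we denote by $\operatorname{dist}$. If $K\subset Q$, then $\operatorname{dist}(K,Q)=\log_2(\mu(Q)/\mu(K))$. Set
$$a=3d+2\cdot4^d,\qquad \ell=\Big\lceil\frac{\varepsilon\log n}{3\log a}\Big\rceil .$$

A *brick* is a triple $(Q,\nu,K)$ made of:

- a dyadic rectangle $Q$, its *frame*;
- an integer $1\le\nu\le\ell$, its *precision*;
- a rectangle $K\subset Q$ with $\mu(K)\ge1/n$, which is a union of cells of the grid dividing each side of $Q$ into $2^\nu$ equal parts.

We call bricks disjoint when their rectangles $K$ are. A *patch* is a nonempty sequence $G=((Q_j,\nu_j,K_j))_{j\le k}$ of disjoint bricks such that
$$\operatorname{len}(G):=\sum_{j\le k}\nu_j+\sum_{j<k}\operatorname{dist}(Q_j,Q_{j+1})\le\ell .$$
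We set
$$[G]=\bigcup_jK_j,\qquad \hat s_G=\sum_j\hat s_{K_j},\qquad \lambda(G)=\operatorname{dist}(\Omega,Q_1)+\operatorname{len}(G).$$

A patch can be coded by a word of $\lambda(G)$ letters from an alphabet of size $a$. Walk from $\Omega$ through $Q_1,\dots,Q_k$ along shortest paths, writing one of $3d$ letters for each edge. Given $Q_j$ and $\nu_j$, there are at most $4^{d\nu_j}$ choices for $K_j$. So at $Q_j$ we write $\nu_j$ digits in base $4^d$, the last one flagged. It follows that the weights
$$\pi_G=(2a)^{-\lambda(G)}\quad\text{satisfy}\quad\sum_G\pi_G\le1 .$$

### 2.4. Aggregated estimator

For $n_1<i\le n$, draw $U_i$ uniformly on $[0,1)^{d_2}$ and $\xi_i$ uniformly on $\{0,1\}$. Draw also $\tau$ uniformly on $\{n_1+1,\dots,n\}$. All these draws are independent of each other and of the data. Start from $w_{G,n_1+1}=\pi_G$ and define successively
$$\tilde s_i(z)=\frac{\sum_{G:\,z\in[G]}w_{G,i}\,\hat s_G(z)}{\sum_{G:\,z\in[G]}w_{G,i}},\qquad \delta_{G,i}=(\hat s_G-\tilde s_i)\mathbb 1_{[G]},$$
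$$\rho_{G,i}=\delta_{G,i}(X_i,Y_i)-(\tilde s_i\,\delta_{G,i})(X_i,U_i),\qquad w_{G,i+1}=w_{G,i}\Big(1+\frac{\xi_i\,\rho_{G,i}}{8A^2}\Big).$$
Since $0\le\tilde s_i\le A$ and $|\rho_{G,i}|\le2A^2$, the weights stay positive. The denominator does not vanish, because the brick $(\Omega,1,\Omega)$ is a patch. Our estimator is
$$\tilde s=\tilde s_\tau .$$
The coins $\xi_i$ are useful only for dependent data.

## 3. Main result

### 3.1. Oracle inequality

**Theorem 3.1.** *Assume that the data are independent and that (B) holds.*

*(i) For every partition $m$ into dyadic rectangles,*
$$\mathbb E\|s-\tilde s\|_f^2\le\|s-s_m\|_f^2+C\frac{|m|}n .$$

*(ii) For every nonempty packing $m$, and in particular for every partition into arbitrary rectangles,*
$$\mathbb E\|(s-\tilde s)\mathbb 1_{[m]}\|_f^2\le b(m)+C\frac{|m|}n\log\Big(e+\frac n{|m|}\Big).$$

*(iii) The estimator $\tilde s$ can be built in $O(n^{1+\varepsilon})$ operations, and then evaluated at any point in $O(n^\varepsilon)$ operations.*

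There is no condition on the sizes, shapes or arrangement of the cells. Part (ii) is also local: the error on any union of cells depends only on how well $s$ is approximated there.

The proof covers density estimation ($d_1=0$). It also covers regression with independent pairs $(X_i,W_i)$, where $0\le W_i\le A$ and $s(X_i)=\mathbb E[W_i|X_i]$. In that case take $d_2=0$, replace $\Phi(Z_i)$ by $W_i\Phi(X_i)$, and use $\rho_{G,i}=(W_i-\tilde s_i(X_i))\delta_{G,i}(X_i)$.

### 3.2. The geometry of dyadic partitions

For a finite family $\mathcal P$ of dyadic rectangles, let $\Lambda(\mathcal P)$ be the least number of edges in a connected subgraph of the adjacency graph that contains $\mathcal P$ and $\Omega$.

**Theorem 3.2.** *(i) Every partition $m$ of $\Omega$ into dyadic rectangles satisfies*
$$\Lambda(m)\le7d(4d)^d\,|m| .$$
*(ii) Every family $\mathcal P$ of $D\ge1$ disjoint dyadic rectangles of volume at least $1/N$ satisfies*
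$$\Lambda(\mathcal P)\le C(d)\,D\log(e+N/D).$$

Part (i) is obvious for a tree partition. In general, the connecting graph passes through overlapping rectangles and does not define a refinement of $m$. This is how it escapes the lower bounds of [HST05].

By (i), a dyadic partition into $D$ cells is described by a walk of length $O(D)$ from $\Omega$ with some marked steps. There are thus at most $e^{C(d)D}$ such partitions. Condition (3.3) of [AL11] therefore holds with constant weights for all dyadic partitions, which is what their Theorem 3.2 needs when $d\ge3$.

### 3.3. Optimality and rates

Take $f=1$ and independent data. Let $\mathcal S^{\rm rect}_D$ be the set of conditional densities bounded by $2$ that are piecewise constant on some partition into at most $D$ rectangles. Define $\mathcal S^{\rm dyad}_D$ in the same way with dyadic rectangles. A classical one-dimensional construction shows that both remainders in Theorem 3.1 are optimal.

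**Proposition 3.1.** *There is an absolute constant $c>0$ such that, for $2^{17}\le D\le n$,*
$$\inf_{\hat s}\sup_{s\in\mathcal S_D^{\rm dyad}}\mathbb E\|s-\hat s\|^2\ge c\frac Dn,\qquad \inf_{\hat s}\sup_{s\in\mathcal S_D^{\rm rect}}\mathbb E\|s-\hat s\|^2\ge c\frac Dn\log\Big(e+\frac nD\Big).$$

We next compare with trees. A *tree partition* is obtained by repeatedly cutting a cell in two, orthogonally to an axis and at any position.

**Proposition 3.2.** *Let $h\ge1$, $d_1=4^h$, $d_2=1$, and $N=2^J$ with $J\ge1$. There exists $s\in\mathcal S_D^{\rm dyad}$ with $D=2N^{3^h}$ such that $\|s-t\|^2\ge c(h,r)>0$ for every tree partition $m$ with $|m|\le\frac12(N/4)^{4^h}$ and every $t\in S_m$.*

For $n=\frac12(N/4)^{4^h}$ and $N$ large, every tree with at most $n$ leaves thus has an error bounded away from zero. The risk of $\tilde s$ at the same function is $O(n^{-1+(3/4)^h})$.

We turn to smoothness classes. Let $\boldsymbol\sigma\in(0,r+1)^d$ have harmonic mean $\bar\sigma$, and let $p>0$ satisfy $\bar\sigma/d>(1/p-1/2)_+$. Let $\mathcal B(\boldsymbol\sigma,p,R)$ be the ball of radius $R$ in the anisotropic Besov space $B^{\boldsymbol\sigma}_{pp'}$, with $p'=p$ if $1<p<2$ and $p'=\infty$ otherwise.

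We use the approximation theorem of [Aka12], quoted as Theorem 6.1 in [AL11], with its resolution parameter taken large enough. For each $s$ in the ball and each integer $k\ge0$, it provides a dyadic partition $m$ with
$$|m|\le C'2^{kd}\quad\text{and}\quad\inf_{t\in S_m}\|s-t\|^2\le C'R^22^{-2k\bar\sigma},$$
where $C'=C'(d,r,p,\boldsymbol\sigma)$. Optimizing over $k$ in Theorem 3.1(i) gives the following.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, if $R^2\ge1/n$, then*
$$\sup_{s\in\mathcal B(\boldsymbol\sigma,p,R),\ s\le A}\mathbb E\|s-\tilde s\|_f^2\le C\big(Rn^{-\bar\sigma/d}\big)^{2d/(d+2\bar\sigma)},$$
*where $C$ also depends on $\boldsymbol\sigma$ and $p$.*

This is the rate of [AL11, Theorem 3.3], without their condition $q(\boldsymbol\sigma,d,p)>1$, which excludes discontinuous functions and limits the anisotropy.

## 4. Dependent data

**Assumption (D).** *Inequality (2.1) holds. Given $X_i$ and $(Z_j)_{j<i}$, the variable $Y_i$ has density $s(X_i,\cdot)$. For some integer $q\geq 0$, the conditional density of $X_{i+q}$ given $(Z_j)_{j<i}$ lies between $f/2$ and $2f$.*

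**Theorem 4.1.** *Under (B) and (D), parts (i) and (ii) of Theorem 3.1 hold with the first term on the right multiplied by $2^{q+2}$, and with $C$ depending also on $q$ and $\vartheta$.*

The estimator is unchanged and uses neither $q$ nor $\vartheta$. The assumption covers transition density estimation in the framework of [AL11], with no condition on the mixing rate.

**Proposition 4.1.** *Let $(X_i)$ be a stationary $\beta$-mixing Markov chain and $Y_i=X_{i+1}$. Then (B) implies (D).*

*Proof.* The condition on $Y_i$ is the Markov property. Let $P$ be the kernel and $\Pi$ the stationary law. The mixing coefficients are $\beta_k=\int\|P^k(z,\cdot)-\Pi\|_{TV}\,\Pi(dz)$. The $(k+2)$-step density satisfies
$$|s^{(k+2)}(x,y)-f(y)|=\Big|\int s(x,z)\int s(z',y)\,\big(P^k(z,dz')-\Pi(dz')\big)\,dz\Big|\le\frac{A^2\beta_k}\iota .$$
Choose $q=k+2$ with $A^2\beta_k\le\iota^2/2$. This gives the last condition in (D).

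It also gives $P^q=\frac12\Pi+\frac12P'$, where $P'$ is a Markov kernel preserving $\Pi$. Hence $P^q$ has norm at most $1/2$ on centered functions of $\mathbb L_2(\Pi)$. For $j\ge1$ it follows that
$$|\operatorname{Cov}(t(Z_0),t(Z_j))|\le2^{-\lfloor(j-1)/q\rfloor}\,\mathbb E[t^2(Z_0)],$$
so (2.1) holds with $\vartheta=1+4q$. □

## 5. Implementation

We prove Theorem 3.1(iii), counting arithmetic operations and comparisons on real numbers.

Suppose that $z\in[G]$. Then some frame of $G$ contains $z$ and has volume at least $1/n$, which leaves at most $(1+\log_2n)^d$ possibilities for it. The first frame of $G$ is within distance $\ell$ of that one, which leaves at most $2a^\ell$ possibilities. The rest of $G$ is coded by one of at most $2a^\ell$ words. So the number of patches with $z\in[G]$ is at most
$$4(1+\log_2n)^da^{2\ell}=O(n^{2\varepsilon/3}\log^dn).$$
Running through these choices lists them with a polylogarithmic overhead.

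Each brick is a patch, so the same bound applies to the bricks containing $z$. As bricks have volume at least $1/n$, their total number is at most $n$ times larger.

For a brick with rectangle $K=K^x\times K^y$, the matrix $\hat H$ depends only on $K^x$, and $K^x\times[0,1)^{d_2}$ is also the rectangle of a brick. Each of the first $n_1$ observations therefore contributes to $O(n^{2\varepsilon/3}\log^dn)$ sums. Each $\hat s_K$ then requires solving one linear system of fixed size.

Step $i$ of the aggregation needs $\tilde s_i$ only at $Z_i$ and $(X_i,U_i)$. It changes only the weights of patches containing one of these two points. With the weights stored in a balanced search tree, a step costs $O(n^\varepsilon)$ operations, and so does an evaluation of $\tilde s$. □

The constants grow quickly with $d$ and $1/\varepsilon$. Our results concern fixed dimension, and we make no claim about numerical performance at moderate sample sizes.

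## 6. Proofs

### 6.1. Proof of Theorem 3.2

For a dyadic rectangle $Q=\prod_lQ_l$, let $Q^+$ be obtained by replacing every side other than $[0,1)$ by its dyadic parent. Let $Q^{(k)}$ be the $k$-th iterate, with $Q^{(0)}=Q$. Then $\mu(Q^{(k)})\le2^{dk}\mu(Q)$.

**Part (i).** Let $E(Q)$ be the union of the cells of $m$ contained in $Q$.

**Lemma 6.1.** *If $Q\ne\Omega$, then $\mu(E(Q^+))\ge2\mu(E(Q))$.*

*Proof.* We use a parity argument, in the spirit of [ABHK02]. The set $L=\{l:Q_l\ne[0,1)\}$ is nonempty. For $z\in Q$ and $l\in L$, let $z_l'$ be the translate of $z_l$ in the other half of $Q_l^+$. Set
$$O(z)=\prod_{l\in L}\{z_l,z_l'\}\times\prod_{l\notin L}\{z_l\}.$$

Let $K$ be a cell meeting $O(z)$, and let $l\in L$. Either $K_l\supset Q_l^+$, and then $K_l$ contains both $z_l$ and $z'_l$, or $K_l\subsetneq Q_l^+$, and then it contains exactly one of them. Thus $|K\cap O(z)|$ is even or equal to one, and in the second case $K\subset Q^+$.

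If $z\in E(Q)$, the cell of $z$ meets $O(z)$ in one point. Since $|O(z)|$ is even and $m$ is a partition, another cell does so too. Therefore
$$\mu(E(Q^+))=\int_Q|O(z)\cap E(Q^+)|\,dz\ge2\mu(E(Q)).\qquad\square$$

Order the cells by nonincreasing volume, breaking ties arbitrarily. Call a cell $K$ *$k$-isolated* if $K^{(k)}\ne\Omega$ and $K$ is the first of the cells contained in $K^{(k)}$. Let $I_k$ be the number of $k$-isolated cells, and let $k(K)$ be the least $k\ge0$ for which $K$ is not $k$-isolated.

For $k=k(K)$, the rectangle $K^{(k)}$ either equals $\Omega$ or contains an earlier cell, whose volume is at least $\mu(K)$. So $K$ is within distance $2dk(K)$ of $\Omega$ or of an earlier cell. By induction along the order, the corresponding paths connect all cells to $\Omega$. Hence
$$\Lambda(m)\le2d\sum_{K\in m}k(K)\le2d\sum_{k\ge0}I_k.\tag{6.1}$$

Let $K$ be $k$-isolated and put $\theta=1/(2d)$. Lemma 6.1 gives $\mu(E(K^{(k)}))\ge2^k\mu(K)$. Every cell $K'\subset K^{(k)}$ has $\mu(K')\le\mu(K)$, so
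$$2^k\le\sum_{K'\subset K^{(k)}}\frac{\mu(K')}{\mu(K)}\le\sum_{K'\subset K^{(k)}}\Big(\frac{\mu(K')}{\mu(K)}\Big)^\theta\le2^{k/2}\sum_{K'\subset K^{(k)}}\Big(\frac{\mu(K')}{\mu(K^{(k)})}\Big)^\theta .$$
The map $K\mapsto K^{(k)}$ is injective on $k$-isolated cells. Summing over them, and letting $Q$ range over dyadic rectangles, we get
$$2^{k/2}I_k\le\sum_{K'\in m}\ \sum_{Q\supset K'}\Big(\frac{\mu(K')}{\mu(Q)}\Big)^\theta\le|m|\Big(\sum_{j\ge0}2^{-j\theta}\Big)^d\le(4d)^d|m|,$$
because $1-2^{-\theta}\ge\theta/2$. Inserting this into (6.1) proves (i).

**Part (ii).** Fix integers $k\ge1$ and $v\ge0$. Let $\mathcal P'\subset\mathcal P$ consist of rectangles of volume $2^{-v}$ whose enlargements $K^{(k)}$ are distinct and different from $\Omega$. We claim that
$$|\mathcal P'|\le d(2k)^d2^{v-k}.\tag{6.2}$$

Write $2^{-j_l(K)}$ for the side lengths of $K$. The *type* of $K$ records, for each $l$, whether $j_l(K)\ge k$ and the residue of $j_l(K)$ modulo $k$. There are at most $(2k)^d$ types. Consider the members of $\mathcal P'$ of one type, and let $E$ be their union. They share the set $L=\{l:j_l(K)\ge k\}$, which is nonempty because $K^{(k)}\neq\Omega$. Define
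$$g_K(z)=\prod_{l\in L}\Big(\mathbb 1_{K_l}-2^{-k}\mathbb 1_{K_l^{(k)}}\Big)(z_l)\prod_{l\notin L}\mathbb 1_{K_l}(z_l).$$
This function is supported in $K^{(k)}$ and has integral zero. Moreover
$$\|g_K\|^2=\langle g_K,\mathbb 1_K\rangle=(1-2^{-k})^{|L|}\mu(K).$$

If $K'\ne K$ is another member of the same type, then $g_K$ is orthogonal to both $\mathbb 1_{K'}$ and $g_{K'}$. There are two cases.

- If $K$ and $K'$ have the same side lengths, their enlargements are distinct dyadic rectangles with the same side lengths. They are therefore disjoint.
- Otherwise, equality of volumes gives an $l$ with $j_l(K')<j_l(K)$. Equality of types forces $l\in L$ and $j_l(K')\le j_l(K)-k$. As functions of $z_l$, both $\mathbb 1_{K'}$ and $g_{K'}$ are then constant on $K_l^{(k)}$, where the $l$-th factor of $g_K$ has integral zero.

By disjointness, $\mathbb 1_E=\sum_K\mathbb 1_K$. Bessel's inequality for $\mathbb 1_E-\mu(E)$ now gives
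$$\mu(E)(1-\mu(E))\ge\sum_K\frac{\langle g_K,\mathbb 1_E\rangle^2}{\|g_K\|^2}=(1-2^{-k})^{|L|}\mu(E).$$
Hence $\mu(E)\le d2^{-k}$. Summing over types proves (6.2).

Now sum (6.2) over $v\le\log_2N$. The set $\{K^{(k)}:K\in\mathcal P\}\setminus\{\Omega\}$ has at most $\min\{D,\,C(d)N2^{-k/2}\}$ elements. This also holds for $k=0$, since $D\le N$. Joining each such rectangle $Q$ to $Q^+$ takes at most $d$ edges, so
$$\Lambda(\mathcal P)\le d\sum_{k\ge0}\min\{D,\,C(d)N2^{-k/2}\}\le C'(d)\,D\log(e+N/D).\qquad\square$$

### 6.2. From partitions to patches

For a finite family $\mathcal A$ of disjoint bricks, let $[\mathcal A]$ be the union of their rectangles. Let $W(\mathcal A)$ be the value of $\Lambda$ on their frames plus the sum of their precisions. In particular $|\mathcal A|\le W(\mathcal A)$.

**Lemma 6.2.** *Let $m$ be a packing with $1\le D=|m|\le n$. There is a family $\mathcal A$ of disjoint bricks, each contained in a cell of $m$, such that*
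$$\mu([m]\setminus[\mathcal A])\le CD/n\quad\text{and}\quad W(\mathcal A)\le CD\log(e+n/D).$$
*If $m$ is a dyadic partition, the second bound can be replaced by $W(\mathcal A)\le CD$.*

*Proof.* For a dyadic partition, take the bricks $(K,1,K)$ for the cells with $\mu(K)\ge1/n$, and apply Theorem 3.2(i). We now treat a general packing.

*Step 1: anchoring.* Call an interval $I$ *anchored* if it is contained in a dyadic interval $J$ that shares an endpoint with it and has $\mu(J)\le2\mu(I)$. Then $I$ contains a half of $J$.

Every $[u,v)$ splits into at most two anchored intervals. Indeed, cut it at a dyadic rational $c\in[u,v]$ of least denominator $2^j$. By minimality, the nonempty pieces lie in the dyadic intervals $[c-2^{-j},c)$ and $[c,c+2^{-j})$. These can be halved towards $c$ until the length condition holds.

We thus split the cells of $m$ into at most $2^dD$ rectangles with anchored sides, and discard those of volume less than $1/n$. Each remaining $K$ satisfies $K^\circ\subset K\subset Q_K$, where $Q_K$ is dyadic and $K^\circ$ is a product of halves of the sides of $Q_K$. The $K^\circ$ are disjoint and have volume at least $2^{-d}/n$. Since $x\log(e+N/x)$ increases with $x$, Theorem 3.2(ii) yields
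$$\Lambda(\{K^\circ\})\le CD\log(e+n/D).$$

*Step 2: rounding.* Put $p=\lceil\log_2(1+n/D)\rceil$, $\nu=\min(p,\ell)$ and $h=\lceil p/\nu\rceil$. Then $h\le C$ and $p\le h\nu\le2p$.

Let $I\subset J$ be corresponding sides of $K\subset Q_K$. Set $I_0=\emptyset$. For $1\le i\le h$, let $I_i$ be the union of the dyadic intervals of length $2^{-i\nu}\mu(J)$ contained in $I$. Since $I$ and $J$ share an endpoint, each nonempty $I_i\setminus I_{i-1}$ is an interval. It lies in one dyadic subinterval of $J$ of length $2^{-(i-1)\nu}\mu(J)$, and is a union of some of its $2^\nu$ equal parts. Also $\mu(I\setminus I_h)\le2^{1-p}\mu(I)$.

Taking products gives at most $h^d$ disjoint rectangles in $K$. Those of volume at least $1/n$ are bricks of precision $\nu$, with frames within distance $2dp$ of $Q_K$. Let $\mathcal A$ consist of all these bricks. The volume lost in the two steps is at most
$$2d\,2^{-p}+2^d(1+h^d)D/n\le CD/n.$$
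Finally,
$$W(\mathcal A)\le\Lambda(\{K^\circ\})+2^dD\big(d+h^d(2dp+\nu)\big)\le CD\log(e+n/D).\qquad\square$$

**Lemma 6.3.** *A finite family $\mathcal A$ of disjoint bricks can be split into patches $G_1,\dots,G_k$ with $\sum_j\lambda(G_j)\le CW(\mathcal A)$.*

*Proof.* Take a minimal connected subgraph containing $\Omega$ and the frames. It is a tree, and a depth-first tour from $\Omega$ uses each edge twice. Order the bricks by the first visit to their frames. With $Q_0=\Omega$, we obtain
$$T:=\sum_i\big(\operatorname{dist}(Q_{i-1},Q_i)+\nu_i\big)\le2W(\mathcal A).$$

Cut this sequence greedily into maximal patches $G_1,\dots,G_k$. For $j<k$, appending the next brick to $G_j$ gives a length greater than $\ell$. Each distance and each precision in $T$ occurs in at most two of these extended lengths, so $(k-1)\ell\le2T$.

Every frame is within distance $\log_2n$ of $\Omega$. Therefore
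$$\sum_j\lambda(G_j)\le T+(k-1)\log_2n\le T\Big(1+\frac{2\log_2n}\ell\Big)\le CW(\mathcal A).\qquad\square$$

### 6.3. Proof of Proposition 2.1

Write $K=K^x\times K^y$. The Legendre basis satisfies $|\Phi|^2\le C\mathbb 1_K/\mu(K)$. Hence $\|H(x)\|\le C\mathbb 1_{K^x}(x)/\mu(K^x)$ in operator norm. The eigenvalues of $\mathbb EH(X_1)$ are at least $\iota$.

Let $\mathcal E=\{\|\hat H-\mathbb EH(X_1)\|\le\iota/2\}$. Applying (2.1) to each entry, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C\vartheta/(n\mu(K^x))$. The loss never exceeds $A^2F\mu(K)\le A^2F\mu(K^x)$. So $\mathcal E^c$ contributes at most $C\vartheta/n$ to the risk.

Write $s_K=\alpha^{\mathsf T}\Phi$. Then $\iota|\alpha|^2\le\|s_K\|_f^2\le A^2F\mu(K)$. The vectors $V_i=\Phi(Z_i)-H(X_i)\alpha$ are centered, by the normal equations for $s_K$, and
$$\mathbb E|V_i|^2\le2AF(r+1)^d+C\mu(K)/\mu(K^x)\le C.$$
By (2.1), their mean $\bar V$ over $i\le n_1$ satisfies $\mathbb E|\bar V|^2\le C\vartheta/n$.

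On $\mathcal E$ we have $\hat\alpha-\alpha=\hat H^{-1}\bar V$. Truncation to $[0,A]$ does not increase the pointwise error. By Pythagoras' theorem, on $\mathcal E$,
$$\|(s-\hat s_K)\mathbb 1_K\|_f^2\le b(K)+F|\hat\alpha-\alpha|^2\le b(K)+4F\iota^{-2}|\bar V|^2 .$$
Taking expectations ends the proof. □

### 6.4. Proof of Theorems 3.1 and 4.1

**Lemma 6.4.** *Under the assumptions of either theorem, every patch $G$ satisfies*
$$\sum_{i>n_1}\mathbb E\int\Big(\big[(\tilde s_i-s)^2-(\hat s_G-s)^2\big]\mathbb 1_{[G]}\Big)(X_i,y)\,dy\le32A^2\log(2a)\,\lambda(G).$$

*Proof.* By the definition of $\tilde s_i$, the function $\sum_Gw_{G,i}\delta_{G,i}$ vanishes identically. Hence $\sum_Gw_{G,i}\rho_{G,i}=0$, and the total weight is constant in $i$. In particular $w_{G,n+1}\le1$.

Put $\eta=1/(8A^2)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_{i>n_1}\xi_i(\rho_{G,i}-\eta\rho_{G,i}^2)\le\eta^{-1}\log(1/\pi_G).\tag{6.3}$$

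Condition on $X_i$ and on all variables with index less than $i$, and write $\mathbb E_i$ for this conditional expectation. All functions below are evaluated at $(X_i,y)$, and $\delta=\delta_{G,i}$. Then
$$\mathbb E_i\rho_{G,i}=\int\delta\,(s-\tilde s_i)\,dy=\frac12\int\big[(\tilde s_i-s)^2-(\hat s_G-s)^2\big]\mathbb 1_{[G]}\,dy+\frac12\int\delta^2dy,$$
$$\eta\,\mathbb E_i\rho_{G,i}^2\le2\eta(A+A^2)\int\delta^2dy\le\frac12\int\delta^2dy.$$
The coin $\xi_i$ is independent of $\rho_{G,i}$ and has mean $1/2$. Taking expectations in (6.3) proves the lemma. □

The loss is at most $A^2$, so we may assume $|m|\le n$. Take $\mathcal A$ from Lemma 6.2, and let $\hat s_{\mathcal A}$ be the sum of the estimators $\hat s_K$ over its bricks. Define
$$e_i(x)=\int\big((\tilde s_i-s)^2\mathbb 1_{[\mathcal A]}\big)(x,y)\,dy,\qquad \hat e(x)=\int\big((\hat s_{\mathcal A}-s)^2\mathbb 1_{[\mathcal A]}\big)(x,y)\,dy.$$
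Summing Lemma 6.4 over the patches of Lemma 6.3 gives
$$\sum_{i>n_1}\mathbb Ee_i(X_i)\le\sum_{i>n_1}\mathbb E\hat e(X_i)+CW(\mathcal A).\tag{6.4}$$
The function $s_m$ is a polynomial on each brick, so the biases $b(K)$ of the bricks add up to at most $b(m)$. By Proposition 2.1,
$$\mathbb E\int\hat ef\le b(m)+C\vartheta W(\mathcal A)/n.\tag{6.5}$$
By the definition of $\tilde s$ and Lemma 6.2,
$$\mathbb E\|(s-\tilde s)\mathbb 1_{[m]}\|_f^2\le\frac1{n_2}\sum_{i>n_1}\mathbb E\int e_if+C\frac{|m|}n.\tag{6.6}$$

*Independent data.* Here $\mathbb Ee_i(X_i)=\mathbb E\int e_if$ and $\mathbb E\hat e(X_i)=\mathbb E\int\hat ef$. Combining (6.4)–(6.6) with the bounds on $W(\mathcal A)$ proves Theorem 3.1(i) and (ii).

*Under (D).* The functions $e_i$ and $\hat e$ lie in $[0,A^2]$. Since $\hat e$ depends only on $Z_1,\dots,Z_{n_1}$, the upper density bound in (D) gives
$$\sum_{i>n_1}\mathbb E\hat e(X_i)\le qA^2+2n_2\,\mathbb E\int\hat ef.$$
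For $n_1<i\le n-q$, consider the event $\{\xi_i=\dots=\xi_{i+q-1}=0\}$. It has probability $2^{-q}$, it is independent of $(e_i,X_{i+q})$, and on it $e_{i+q}=e_i$. The lower density bound therefore gives $\mathbb Ee_{i+q}(X_{i+q})\ge2^{-q-1}\mathbb E\int e_if$. Hence
$$\sum_{i>n_1}\mathbb E\int e_if\le qA^2+2^{q+1}\sum_{i>n_1}\mathbb Ee_i(X_i).$$
Together with (6.4)–(6.6), these two bounds prove Theorem 4.1. □

### 6.5. Proof of Proposition 3.1

Divide $[0,1)$ into $k$ blocks, each made of $M$ slots of length $1/(kM)$. Let $\psi_{j,u}$ equal $+1$ and $-1$ on the two halves of slot $u$ in block $j$, and $0$ elsewhere. For $0<\gamma\le1$ and $v\in\{1,\dots,M\}^k$, set
$$s_v(x,y)=1+\gamma\sum_j\psi_{j,v_j}(y_1).$$
With $d_H$ the Hamming distance, $\|s_v-s_{v'}\|^2=2\gamma^2d_H(v,v')/(kM)$.

Take $v$ uniform. Bounding the Kullback divergence to the uniform law by the $\chi^2$-divergence, the mutual information $I$ between $v$ and the sample is at most $n\gamma^2/M$. A Hamming ball of radius $k/2$ has at most $2^kM^{k/2}$ points. Fano's inequality for approximate recovery [DW13] then gives, for any estimator $\hat v$,
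$$\mathbb P\big(d_H(\hat v,v)>k/2\big)\ge1-\frac{I+\log2}{k(\frac12\log M-\log2)}.$$
The right side is at least $4/7$ whenever $M\ge2^{16}$ and $8n\gamma^2\le kM\log M$.

Given $\hat s$, let $s_{\hat v}$ be a nearest candidate, so that $\|\hat s-s_v\|\ge\frac12\|s_{\hat v}-s_v\|$. The maximal risk of $\hat s$ is then at least $\gamma^2/(7M)$.

For $\mathcal S_D^{\rm dyad}$, take $M=2^{16}$, let $k$ be the largest power of two with $2kM\le D$, and set $\gamma^2=k/n$.

For $\mathcal S_D^{\rm rect}$, note that $s_v$ has at most $3k+1$ pieces. Take $k=\lfloor(D-1)/3\rfloor$, $\gamma=1$ and the least admissible $M$. This $M$ is at most an absolute constant times $(n/k)/\log(e+n/k)$. □

### 6.6. Proof of Proposition 3.2

We start from a Boolean function known to separate decision trees from subcube partitions [Sav02, KRS15], and recall its two properties. For $\omega\in\{0,1\}^4$, let $g(\omega)=1$ if $2\omega_1+\omega_2+\omega_3+\omega_4\ge3$, and $g(\omega)=0$ otherwise. Let $g_1=g$, and let $g_h$ apply $g$ to four copies of $g_{h-1}$ on disjoint groups of variables.

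First, $g$ is constant on each of $110*$, $1{*}10$, $10{*}1$, ${*}111$ and their four bitwise complements. These sets partition $\{0,1\}^4$. By induction, $g_h$ is constant on the parts of a partition into $2^{3^h}$ subcubes, each fixing $3^h$ variables.

Second, queries to the variables can be answered so that the value of $g_h$ depends on the last variable asked. For $g$, answer $0$ for $\omega_1$, and answer $1,1,0$ for the other variables in the order they are asked. For $g_h$, use the strategy for $g_{h-1}$ within each group, and choose the last variable of a group to give it the value prescribed by the strategy for $g$. Consequently, every decision tree on $\{0,1\}^{d_1}$ has a leaf that is a single point or on which $g_h$ is not constant.

Let $\omega_l(x)$ be the $J$-th binary digit of $x_l$, and let $\psi$ equal $+1$ and $-1$ on the two halves of $[0,1)$. Set
$$s(x,y)=1+g_h(\omega(x))\,\psi(y).$$
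Fixing one digit selects $N/2$ dyadic intervals. So $s$ is piecewise constant on a dyadic partition with $2\cdot2^{3^h}(N/2)^{3^h}=D$ cells.

Let $m$ and $t$ be as in the statement. Divide $[0,1)^{d_1}$ into $(N/2)^{d_1}$ cubes of side $2/N$. The $x$-projections of the cells of $m$ have at most $2^{d_1}|m|$ corners in total. Hence at least half of these cubes contain no such corner.

Fix one such cube $\Gamma=\prod_l[c_l,c_l+2/N)$. Fix $y$, and fix $u$ with $u_l-c_l\in[\frac1{4N},\frac3{4N}]$ for every $l$. On the points $(u+\omega/N,y)$, $\omega\in\{0,1\}^{d_1}$, the cuts defining $m$ induce a decision tree. None of its leaves is a single point, since the projection of the corresponding cell would have a corner in $\Gamma$. So some cell contains an edge of this discrete cube along which $g_h$ changes.

On that segment, $t$ is a polynomial of degree at most $r$. The function $s$ is a step of height one there, with its jump at distance at least $1/(4N)$ from both ends. By scaling, the mean of $(s-t)^2$ on the segment is at least some $c(r)>0$.

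Now sum these means over all the edges, of which there are at most $d_12^{d_1}$, and integrate over $u$ and $y$. We obtain
$$c(r)(2N)^{-d_1}\le d_12^{d_1}\int_{\Gamma\times[0,1)}(s-t)^2.$$
Summing over at least $\frac12(N/2)^{d_1}$ cubes $\Gamma$ completes the proof. □

## References

[ABHK02] N. Alon, T. Bohman, R. Holzman and D. J. Kleitman. On partitions of discrete boxes. *Discrete Math.*, 257, 2002.

[Aka12] N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.*, 21, 2012.

[AL11] N. Akakpo and C. Lacour. Inhomogeneous and anisotropic conditional density estimation from dependent data. *Electron. J. Stat.*, 5, 2011.

[BCL07] E. Brunel, F. Comte and C. Lacour. Adaptive estimation of the conditional density in presence of censoring. *Sankhyā*, 69, 2007.

[CG21] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 49, 2021.

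[CG23] S. Chatterjee and S. Goswami. Spatially adaptive online prediction of piecewise regular functions. *Algorithmic Learning Theory*, 2023. arXiv:2203.16587.

[CMS07] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[DLS18] I. Diakonikolas, J. Li and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. *Conference on Learning Theory*, 2018.

[DLV20] I. Diakonikolas, J. Li and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086, 2020.

[Don97] D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 25, 1997.

[DW13] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

[FSSW97] Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. *Symposium on Theory of Computing*, 1997.

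[HKP98] P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 1998.

[HST05] J. Hershberger, S. Suri and C. D. Tóth. Binary space partitions of orthogonal subdivisions. *SIAM J. Comput.*, 34, 2005.

[KRS15] R. Kothari, D. Racicot-Desloges and M. Santha. Separating decision tree complexity from subcube partition complexity. *RANDOM*, 2015.

[Sar14] M. Sart. Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, 50, 2014.

[Sav02] P. Savický. On determinism versus unambiguous nondeterminism for decision trees. ECCC report TR02-009, 2002.

[XGT26] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
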